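# The Exact Worst-Case Width for Memorization via Coupled Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Munteanu, Omlor, Song and Woodruff [ICML 2022] showed that a two-layer ReLU network whose neurons start in identical Gaussian pairs can be trained to fit $n$ worst-case inputs at width roughly $n^2$. We determine how far this method can be pushed at large initialization scale, including the leading constant. Consider $n$ unit vectors in general position in $\mathbb R^d$ with separation $\delta$, where $\log n\ll d\le n^{1-\Omega(1)}$. The worst-case width at which gradient descent fits all labels is
$$(1+o(1))\,\frac{2n}{d\cdot\operatorname{erf}\big(\delta\sqrt{\ln(n/d)/2}\,\big)}.$$
The upper bound holds for every such data set. The lower bound holds for every data-independent initialization with zero output, so no such scheme beats independent Gaussian pairs. Random binary labels under logistic loss need half this width. In particular, $(2+o(1))n/d$ neurons suffice in the worst case if and only if $\delta\sqrt{\log n}\to\infty$.

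## 1 Introduction

A neural network that starts at a large scale with zero output behaves like its linearization, and its training is governed by the Neural Tangent Kernel (NTK) [JGH18, COB19]. A basic question is how many neurons it then needs to fit its training data. Munteanu, Omlor, Song and Woodruff [MOSW22] studied this question for worst-case inputs using *coupled initialization*, in which each Gaussian weight vector is used twice, with opposite output signs. The initial output is then zero, so the scale can be raised until no activation changes during training.

For the squared loss, they proved that width $\tilde O(n^2/\lambda^2)$ suffices, where $\lambda$ is the smallest eigenvalue of the NTK matrix. They also proved an $\Omega(n)$ lower bound in the plane and asked to close the gap. For random or well-dispersed inputs in $\mathbb R^d$, about $n/d$ neurons are known to suffice. It was not known how much of this saving survives in the worst case.

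We find the exact answer at large scale, in terms of the separation $\delta=\min_{i\ne j}\|x_i\pm x_j\|$. For inputs in general position, the worst-case width is asymptotically
$$m^*=\frac{2n}{dp},\qquad p=\Pr_{Z\sim\mathcal N(0,1)}\Big[|Z|\le\delta\sqrt{\ln(n/d)}\Big]=\operatorname{erf}\Big(\delta\sqrt{\tfrac12\ln(n/d)}\Big).\tag{1}$$
There is a transition at $\delta\asymp1/\sqrt{\log n}$. Above it, $m^*\sim2n/d$, which is twice the parameter-counting lower bound for networks with arbitrary weights. Below it, $m^*\sim\sqrt{2\pi}\,n/(d\delta\sqrt{\ln(n/d)})$.

The hard instance is a single cluster of nearly equidistant points. Most of the work is in proving that no data set is harder.

### 1.1 Related Work

**Random and well-dispersed inputs.** Daniely [Dan20] used coupled initialization to memorize most labels of random data with $\tilde O(n/d)$ neurons. Montanari and Zhong [MZ22] proved exact interpolation with $(n/d)\operatorname{polylog}n$ neurons for uniformly random inputs with $n\le\operatorname{poly}(d)$. Bubeck, Eldan, Lee and Mikulincer [BELM20] treat deterministic inputs. Their bound grows with the target accuracy and with the anisotropy $\omega=\frac dn\|\sum_ix_ix_i^\top\|$, which can be close to $d$.

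**Worst-case inputs.** Polynomial width bounds in terms of $\lambda$ or $\delta$ appear in [OS20, MOSW22]. Becchetti, Russo and Skorupinski [BRS26] show that, for fixed separation, linearly many random hyperplane features suffice when only the output layer is trained. Our Theorem 3.4 with $s=2$ is a bound of the same type.

**Existence of small networks.** Baum [Bau88] memorized points in general position by isolating $d$ points at a time in a thin slab. This idea gives ReLU networks with biases and $4\lceil n/d\rceil$ neurons [BELM20]. For smooth activations and generic data, about $2n/d$ neurons suffice [MT24]. Karhadkar et al. [KMTM24] show that most binary activation matrices give a full-rank Jacobian at the parameter count, but most of these matrices are not realizable when $n\gg d$.

**Techniques.** We use Baum's slabs in the analysis only. We bound ranks by putting vectors in radial isotropic position [Bar98, For02], as in work on Sylvester–Gallai theorems and locally correctable codes [BDWY11, DSW17]. Our Fourier estimate follows Kaufman's proof of the projection theorem [Kau68], and we combine it with a Remez inequality [Kov01].

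**Roadmap.** Section 2 defines the model and Section 3 states the results. Section 4 explains the proofs, and Section 5 discusses limitations. Appendices A–E contain the complete proofs.

## 2 Problem Formulation and Initialization Scheme

The network is
$$f(W,x,a)=\sum_{r=1}^ma_r\max\{\langle w_r,x\rangle,0\},\qquad a_r\in\{-1,1\},$$
and only $W$ is trained.

**Definition 2.1 (Coupled initialization [Dan20, MOSW22]).** For even $m$, draw independent $g_1,\dots,g_{m/2}\sim\mathcal N(0,I_d)$. At scale $\beta>0$, set $w_{2j-1}=w_{2j}=\beta g_j$ and $a_{2j-1}=-a_{2j}=1$.

The scale $\beta$ also appears in the logistic-loss theorem of [MOSW22]. We say that a statement holds *at large scale* if it holds for all sufficiently large $\beta$. The required scale may depend on the inputs, on the width and, for logistic loss, on the number of steps.

The inputs $X=\{x_1,\dots,x_n\}$ are unit vectors. Distances and balls on the sphere refer to $\operatorname{dist}(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$, and we write $\delta_{ij}=\operatorname{dist}(x_i,x_j)$.

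**Definition 2.2.** For $0<\delta\le1$, the set $X$ is *$\delta$-separated* if $\delta_{ij}\ge\delta$ for all $i\ne j$. The class $\mathcal X(n,d,\delta)$ consists of the $\delta$-separated sets in $\mathbb R^d$ in which any $d$ points are linearly independent.

We put
$$\Lambda=n/d,\qquad\ell=\ln\Lambda.$$
Asymptotic statements refer to $n\to\infty$ with $2\le d\le n^{1-c_0}$ for a fixed $c_0>0$, so $\ln n=O(\ell)$. They are uniform in $\delta$ and $X$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### 2.1 Loss Functions

Write $u_i=f(W,x_i,a)$. We consider the squared loss $\frac12\sum_i(u_i-y_i)^2$ with $y\in[-1,1]^n$, and the logistic loss $\sum_i\ln(1+e^{-y_iu_i})$ with $y\in\{-1,1\}^n$. Gradient descent uses step size $1/(mn)$.

The Jacobian at initialization is the $n\times md$ matrix $J$ whose $i$-th row is
$$\big(a_r\mathbf 1[\langle w_r,x_i\rangle>0]\,x_i^\top\big)_{r\le m}.$$
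A sign vector $y$ is *separable* if some $\Delta$ has $y_i(J\Delta)_i>0$ for all $i$. At large scale, gradient descent fits all real labels exactly when $\operatorname{rank}J=n$, and it fits binary labels exactly when they are separable (Lemma B.1).

## 3 Our Results

Table 1 compares our bounds with earlier ones. Throughout, $\epsilon\in(0,1)$ is fixed and $m^*$ is given by (1).

| Reference | Inputs | Width | Type |
|---|---|---|---|
| [MOSW22] | any with $\lambda>0$ | $\tilde O(n^2/\lambda^2)$ | upper |
| [MOSW22] | on a circle | $\Omega(n)$, and $\Omega(n\log n)$ for the NTK | lower |
| [BELM20] | $\delta$-separated, relative error $\xi$ | $O\big(\frac{\omega n}{d\delta^2}\log n\log\frac1\xi\big)$ | upper |
| [MZ22] | uniformly random | $\frac nd\operatorname{polylog}n$ | upper |
| Theorem 3.1 | some $X\in\mathcal X(n,d,\delta)$ | $(1-o(1))m^*$ | lower |
| Theorem 3.2 | every $X\in\mathcal X(n,d,\delta)$ | $(1+o(1))m^*$ | upper |

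*Table 1. Width needed to fit real labels. Our bounds are for large scale. The upper bounds of [MOSW22] and [MZ22] also control the conditioning; see Section 5.*

Our first result limits coupled initialization and all of its data-independent variants.

**Theorem 3.1 (informal version of Theorem C.1).** *Let $d/\ln n\to\infty$. There is $X\in\mathcal X(n,d,\delta)$ such that, for $m\le(1-\epsilon)m^*$, gradient descent from coupled initialization at large scale w.h.p. stalls at squared loss $\Omega(\epsilon n)$, on average over labels in $\{-1,1\}^n$. For any other data-independent initialization with zero output, a rotation of $X$ forces this loss in expectation.*

Our main result is the matching upper bound.

**Theorem 3.2 (informal version of Theorem D.1).** *For every $X\in\mathcal X(n,d,\delta)$ and $m\ge(1+\epsilon)m^*$, gradient descent from coupled initialization at large scale w.h.p. drives the squared loss to zero, simultaneously for all labels.*

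For classification with random labels, the factor two from Cover's theorem [Cov65] persists, although the rows of $J$ need not be in general position.

**Theorem 3.3 (informal version of Theorem E.1).** *Let $d/\ln n\to\infty$. For uniformly random binary labels and logistic loss, the worst-case width of coupled initialization at large scale is $(1+o(1))m^*/2$.*

We also prove a non-asymptotic bound that does not need general position.

**Theorem 3.4 (informal version of Theorem B.5).** *Let $X$ be $\delta$-separated, and suppose any $s$ of its points are linearly independent. (This always holds for $s=2$.) At large scale, width $O((n/s+\log^2n)/\delta)$ suffices to fit all labels with probability $0.9$.*

These results also bear on the dependence on $\lambda$. Every $\delta$-separated set has $\lambda=\Omega(\delta/\sqrt{\log n})$ [BELM20, Section 4]. Theorem 3.1 with $d=\lceil\ln^2n\rceil$ therefore gives a lower bound of $\tilde\Omega(n/\lambda)$. No argument that needs a nonsingular kernel at initialization can push the bound $n^2/\lambda^2$ below this.

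## 4 Technical Overview

### 4.1 Lower Bound

Place $n$ nearly equidistant points around a centre $x_0$. For small $\delta$ and Gaussian $w$, the values $\langle w,x_i\rangle$ consist of a common term $\langle w,x_0\rangle$ and fluctuations of standard deviation about $\delta/\sqrt2$. If $|\langle w,x_0\rangle|$ noticeably exceeds $\delta\sqrt\ell$, the hyperplane $w^\perp$ cuts off far fewer than $d$ points and adds almost no rank. So only a fraction $p$ of the pairs is useful, and each useful pair adds at most $d$.

### 4.2 Upper Bound

We add pairs one at a time and follow the space $C$ of linear dependencies among the rows of $J$. The goal is to show that a new pair removes $(1-o(1))dp$ dimensions on average from *any* large subspace $C$. This average depends only on the law of one neuron, so we may estimate it using any coupling of several neurons.

We take $L+1$ nearly identical hyperplanes, which bound $L$ thin wedges. Suppose each wedge contains $d$ points and the corresponding coordinates of $C$ are nearly independent. Then the hyperplanes together remove about $Ld$ dimensions, which is almost $d$ each.

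It remains to find enough hyperplanes with this property. In a cluster, the Sudakov–Fernique inequality shows that projections reach distance $\delta\sqrt\ell$ from the centre. This is the source of the constant. A thin wedge could still fall into a gap between the projections. But separation makes their Fourier transform decay quickly, so their density is close to an entire function, and such a function cannot be tiny on much of an interval.

The density can vary by polynomial factors across a cluster. We therefore choose the thickness of the wedges only after exposing most of the randomness.

## 5 Discussion

At large scale, independent Gaussian pairs are asymptotically optimal in the worst case among all data-independent initializations with zero output. Two limitations remain.

First, like the NTK lower bounds of [MOSW22], our lower bound concerns training in which activations do not change. Whether gradient descent at small scale can avoid the factor $1/p$ is open.

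Second, our scale and convergence rate depend on $X$, whereas the squared-loss theorem of [MOSW22] uses $\beta=1$ and has an explicit rate. At width close to $m^*$, the rate cannot be bounded in terms of $n,d,\delta$ alone. To see this, place the hard instance in $\mathbb R^{d/2}$, with separation slightly above $\delta$, and perturb it into general position in $\mathbb R^d$. By Theorem C.1, the $n$-th singular value of $J$ can then be made arbitrarily small. It would be interesting to obtain polynomial rates under a quantitative form of general position.

# Appendix

## A Tools

**Lemma A.1 (Gaussian maxima [Ver18, BLM13]).** *Let $Z_1,\dots,Z_K$ be centred and jointly Gaussian. Then $\operatorname{Var}(\max_iZ_i)\le\max_i\operatorname{Var}Z_i$. If $\mathbb E(Z_i-Z_j)^2\ge\delta^2$ for all $i\ne j$, then $\mathbb E\max_iZ_i\ge(1-o(1))\delta\sqrt{\ln K}$ as $K\to\infty$.*

The second claim is the Sudakov–Fernique comparison with independent $\mathcal N(0,\delta^2/2)$ variables.

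**Lemma A.2 (Remez inequality [Kov01, Lemma 1]).** *There is an absolute constant $K$ with the following property. Let $\varphi$ be entire, with $|\varphi(0)|\ge1$ and $|\varphi(z)|\le B$ for $|z|\le4$, where $B\ge2$. Let $E$ be a subset of positive measure of a unit interval containing $0$. Then $1\le(K/|E|)^{K\ln B}\sup_E|\varphi|$.*

**Lemma A.3 ([Edm65]).** *Let $q$ be a positive integer. If every subfamily $T$ of a finite family of vectors satisfies $|T|\le q\operatorname{rank}T$, then $q$ bases cover the family.*

**Lemma A.4 (Zaslavsky's theorem and the broken circuit theorem, see [Sta07]).** *The number of separable sign vectors equals the number of sets of rows of $J$ that contain no broken circuit. A broken circuit is a minimal dependent set with its first element removed.*

## B Preliminaries

### B.1 From gradient descent to linear algebra

The following is the freezing argument of [MOSW22].

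**Lemma B.1.** *Fix $X$, $m$ and a random initialization $(W_0,a)$ with zero output, such that almost surely all $\langle w_r,x_i\rangle\ne0$. Start gradient descent at $\beta W_0$. Each of the following holds with probability at least $1-1/n$ once $\beta$ is large enough.*

1. *Under squared loss, for all $y\in[-1,1]^n$, the predictions converge geometrically to the orthogonal projection of $y$ onto the column space of $J$.*
2. *Under logistic loss, fix $\xi>0$ and a sufficiently large $T$ before choosing $\beta$. For every separable $y$, the loss after $T$ steps is at most $\xi$. For every other $y$, each of the first $T$ iterates misclassifies a point.*

*Proof.* While the activations agree with the initial ones, $u=J(W-\beta W_0)$. Consider gradient descent on this linear model. Since $\|J\|^2\le mn$, both losses are convex and $mn$-smooth. There are only finitely many possible matrices $J$.

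For squared loss, the singular value decomposition gives the stated convergence. It also bounds the displacement at all times by $\sqrt n$ divided by the smallest positive singular value of $J$.

For logistic loss, the loss after $T$ steps exceeds the loss at any displacement $\Delta$ by at most $mn\|\Delta\|^2/(2T)$. This gives the claim for separable $y$, and the claim for other $y$ holds by definition. The displacement during these steps is at most $T$.

Neither displacement bound depends on $\beta$. Choose $\beta$ so that $\beta\min_{r,i}|\langle w_r,x_i\rangle|$ exceeds the bound with probability $1-1/n$. By induction, the network then follows the linear model. ∎

### B.2 The gain of one pair

For a subspace $C\subseteq\mathbb R^n$ and $w\in\mathbb R^d$, define the *gain* $G_C(w)\in[0,d]$ as the rank of the map
$$C\ni c\longmapsto\sum_ic_i\,\mathbf 1[\langle w,x_i\rangle>0]\,x_i .$$
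The gain is monotone in $C$ and invariant under positive scaling of $w$. If $C_j$ is the left kernel of the Jacobian of the first $j$ pairs, then $C_0=\mathbb R^n$ and
$$\dim C_{j+1}=\dim C_j-G_{C_j}(g_{j+1}).\tag{2}$$

We write $H_n$ for the $n$-th harmonic number, with $H_0=0$, and $C|_T$ for the projection of $C$ onto the coordinates in $T$.

**Lemma B.2.** *Let $\dim C=k\ge1$. There are a subspace $C'\subseteq C$ with $\dim C'\ge k/2$ and support $S\subseteq[n]$, and weights $\alpha_{ij}\ge0$ for $i,j\in S$ with $\sum_j\alpha_{ij}\le8H_n|S|/k$ for each $i$, such that*
$$\operatorname{null}(T):=|T|-\dim C'|_T\le\sum_{i\ne j\in T}\alpha_{ij}\qquad\text{for all }T\subseteq S.$$

*Proof.* Let $C^S$ be the subspace of vectors of $C$ supported in $S$, and put $k'=k/(2H_n)$. Choose $S$ to maximize $\dim C^S-k'H_{|S|}$, and let $C'=C^S$. Comparison with $[n]$ gives $|S|\ge\dim C'\ge k/2$. Comparison with $S\setminus T$ gives
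$$\dim C'|_T=\dim C^S-\dim C^{S\setminus T}\ge k'|T|/|S|.$$
In particular, $S$ is the support of $C'$.

Represent the coordinate functionals on $C'$ by vectors $\chi_i\in\mathbb R^{\dim C'}$ for $i\in S$. By Lemma A.3, they are covered by $q=\lceil|S|/k'\rceil\le2|S|/k'$ bases. Let $\pi_i\ge1/q$ be the fraction of these bases that contain $i$. For $t\in\mathbb R^S$, define
$$A(t)=\sum_ie^{t_i}\chi_i\chi_i^\top,\qquad\Psi(t)=\ln\det A(t)-\sum_i\pi_it_i .$$
For each basis $B$, the Cauchy–Binet formula shows that $\ln\det A(t)-\sum_{i\in B}t_i$ is bounded below. Averaging over the $q$ bases shows that $\Psi$ is bounded below. Hence its gradient takes arbitrarily small values, and for some $t$,
$$\sigma_i:=e^{t_i}\chi_i^\top A(t)^{-1}\chi_i\ge\frac1{2q}\qquad\text{for all }i.$$

Let $\hat\chi_i$ be the unit vector in the direction of $A(t)^{-1/2}\chi_i$. Then $\sum_i\sigma_i\hat\chi_i\hat\chi_i^\top=I$, so the weights $\alpha_{ij}=\langle\hat\chi_i,\hat\chi_j\rangle^2$ have row sums at most $2q\le8H_n|S|/k$. The Gram matrix of $(\hat\chi_i)_{i\in T}$ has $\operatorname{null}(T)$ zero eigenvalues. Its squared Frobenius distance from the identity, which is $\sum_{i\ne j\in T}\alpha_{ij}$, is therefore at least $\operatorname{null}(T)$. ∎

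For the rest of this appendix, $X$ is $\delta$-separated and any $s$ of its points are independent.

**Lemma B.3.** *Let $C',S$ be as in Lemma B.2. Let $w,v\in\mathbb R^d$ with all $\langle v,x_i\rangle\neq0$, and put $z_i=\langle w,x_i\rangle/\langle v,x_i\rangle$. Let $t_0<\dots<t_L$ differ from all $z_i$, and put $T_l=\{i\in S:t_{l-1}<z_i<t_l\}$ and $T=\bigcup_lT_l$. Then*
$$\sum_{l=0}^LG_{C'}(w-t_lv)\ge\sum_{l=1}^L\min\{s,|T_l|\}-\operatorname{null}(T).$$

*Proof.* The left side bounds the rank of the $L+1$ maps taken jointly. Their consecutive differences form the map $c\mapsto(\sum_{i\in T_l}\pm c_ix_i)_{l\le L}$. On $\mathbb R^T$, this map is block diagonal and has rank at least $\sum_l\min\{s,|T_l|\}$. Restricting it to $C'|_T$ lowers the rank by at most the codimension $\operatorname{null}(T)$. ∎

**Lemma B.4.** *Let $C,k,S$ be as in Lemma B.2. For all $S_1\subseteq S$ and $0<\tau\le1$,*
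$$2\,\mathbb E_{w\sim\mathcal N(0,I)}G_C(w)\ge\frac{\tau|S_1|}2-\frac{\tau^2}s\sum_{i\ne j\in S_1}\frac1{\delta_{ij}}-\frac{8H_n\tau^2|S|^2}{k\delta}.$$

*Proof.* Apply Lemma B.3 with independent standard Gaussians $w,v$, with $L=1$, and with $t_1=-t_0=\tau$. Each $z_i$ is standard Cauchy, so $\Pr[i\in T]=\frac2\pi\arctan\tau\ge\tau/2$.

Since $1-\langle x_i,x_j\rangle^2\ge\delta_{ij}^2/2$, the pair $(\langle w,x_i\rangle,\langle w,x_j\rangle)$ has density at most $\sqrt2/(2\pi\delta_{ij})$. Conditioning on $v$ gives
$$\Pr[i,j\in T]\le\frac{\sqrt2}{2\pi\delta_{ij}}\cdot4\tau^2\,\mathbb E|\langle v,x_i\rangle\langle v,x_j\rangle|\le\frac{\tau^2}{\delta_{ij}}.$$
Now use $\min\{s,|T|\}\ge N-N(N-1)/s$ with $N=|T\cap S_1|$, and bound $\operatorname{null}(T)$ by Lemma B.2. ∎

**Theorem B.5.** *From any state with $\dim C_j=k$, the expected number of further pairs until the Jacobian has rank $n$ is at most $\frac{32}\delta\big(\frac ks+8H_n^2\big)$.*

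*Proof.* Put $\gamma(k)=\frac\delta{32}(\frac1s+\frac{8H_n}k)^{-1}$. Lemma B.4 with $S_1=S$ and $\tau=8\gamma(k)/|S|\le1$ gives $\mathbb EG_C\ge\gamma(k)$ whenever $\dim C=k\ge1$.

Let $\Phi(k)=\sum_{i=1}^k1/\gamma(i)$. Since $\gamma$ is increasing, (2) shows that $\Phi(\dim C_j)$ drops by at least $1$ in conditional expectation at each step until it vanishes. The expected number of steps is thus at most $\Phi(k)$, which is at most the stated bound. ∎

## C Lower bound

**Theorem C.1.** *Let $d/\ln n\to\infty$. There is $X\in\mathcal X(n,d,\delta)$ with the following properties.*

1. *For coupled initialization with $m\le m^*$, w.h.p. $\operatorname{rank}J\le mdp/2+o(n)$.*
2. *For every distribution of $(W,a)$ with nonzero $w_r$ and $f(W,\cdot,a)\equiv0$, some rotation of $X$ has $\mathbb E\operatorname{rank}J\le d+(1+o(1))mdp/2$. It can be chosen so that almost surely no input lies on a hyperplane $w_r^\perp$.*

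*Proof.* Fix a unit vector $x_0$ and draw $e_1,\dots,e_n$ uniformly from the unit sphere of $x_0^\perp$. W.h.p., $|\langle e_i,e_j\rangle|\le\zeta$ for all $i\neq j$, where $\zeta=O(\sqrt{\ln(n)/d})=o(1)$. Put
$$x_i=\sqrt{1-\sigma^2}\,x_0+\sigma e_i,\qquad\sigma^2=\frac{\delta^2}{2(1-\zeta)}.$$
Then $\delta^2\le\|x_i-x_j\|^2\le(1+o(1))\delta^2$, and $\|x_i+x_j\|^2\ge3-o(1)$. General position holds almost surely. Fix such a set $X$.

Let $Y(w)$ be the minimum of $d$ and the numbers of points on the two sides of $w^\perp$. Modulo the $d$-dimensional space of linear functions on $X$, the columns of a neuron $w$ span at most $Y(w)$ dimensions. Neurons with the same hyperplane span the same space modulo linear functions.

Let $w$ be standard Gaussian, and put $Z=\langle w,x_0\rangle$, $t=\sigma/\sqrt{1-\sigma^2}$ and $z_0=t\sqrt{2\ell}$. Given $Z$, each point is on the side opposite to $x_0$ with probability at most $e^{-Z^2/(2t^2)}$. With $\phi$ the standard Gaussian density,
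$$\frac{\mathbb EY}d\le\mathbb E\min\{1,\Lambda e^{-Z^2/(2t^2)}\}\le\Pr[|Z|\le z_0]+2\phi(z_0)\frac{t^2}{z_0}\le\Big(1+\frac1{2\ell}\Big)\Pr[|Z|\le z_0].$$
If $\delta\le\ell^{-1/4}$, then $z_0=(1+o(1))\delta\sqrt\ell$. Otherwise $p=1-o(1)$. In both cases, $\mathbb EY\le(1+o(1))dp$.

For part 1, we have $\operatorname{rank}J\le d+\sum_{j\le m/2}Y(g_j)$. The sum has variance $O(md^2p)=O(nd)=o(n^2)$, so Chebyshev's inequality gives the claim.

For part 2, a hyperplane used by only one neuron would give $f$ a kink. So every hyperplane is used at least twice, and $\operatorname{rank}J\le d+\frac12\sum_rY(w_r)$. Rotate $X$ uniformly at random. Each $w_r$ then has a uniform direction relative to the data, so the bound holds on average over rotations. By Fubini's theorem, almost every rotation also satisfies the last requirement. ∎

For uniformly random signs, the limiting loss in Lemma B.1 has mean $(n-\operatorname{rank}J)/2$. This proves Theorem 3.1.

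## D Upper bound

**Theorem D.1.** *Fix $\epsilon>0$. For every $X\in\mathcal X(n,d,\delta)$ and every even $m\ge(1+\epsilon)m^*$, coupled initialization has $\operatorname{rank}J=n$ with probability $1-n^{-\omega(1)}$.*

The main step is the following estimate.

**Proposition D.2.** *Fix $\epsilon>0$. For large $n$, every $X\in\mathcal X(n,d,\delta)$ and every subspace $C$ with $\dim C\ge n/\ell^2$ satisfy $\mathbb E_{w\sim\mathcal N(0,I)}G_C(w)\ge(1-\epsilon)dp$.*

We use Appendix B with $s=d$ and assume throughout that $n$ is large.

### D.1 Separated Gaussians leave few gaps

**Lemma D.3.** *Fix $0<\theta\le1/2$. Let $z_1,\dots,z_M$ be jointly Gaussian with arbitrary means, and let $s_{ij}>0$ be the standard deviation of $z_i-z_j$ for $i\neq j$. Let $0<\tau\le h$ satisfy*
$$\frac{M\tau}h\ge\Lambda^{3\theta},\qquad\frac1{M^2}\sum_{i\ne j:\ s_{ij}<h\ell^{-2/5}}\frac h{s_{ij}}\le\Lambda^{-3\theta}.$$
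*Then, with probability at least $1-\Lambda^{-\theta/2}$, the following holds for every interval $I$ of length $h$ that contains at least $Me^{-\ell^{9/10}}$ of the $z_i$. For all $t\in I$ outside a set of measure at most $he^{-\ell^{1/20}}$,*
$$\#\{i:|z_i-t|<\tau\}\ge\Lambda^{-\theta}M\tau/h.$$

*Proof.* Rescale so that $h=1$, and let $F(t)=\#\{i:|z_i-t|<\tau\}/(2M\tau)$. Its Fourier transform satisfies $|\hat F|\le1$ and
$$\mathbb E|\hat F(\omega)|^2\le\Big(\frac{\sin\omega\tau}{\omega\tau}\Big)^2\Big(\frac1M+\frac1{M^2}\sum_{i\ne j}e^{-\omega^2s_{ij}^2/2}\Big).$$
Split $F=F_{\rm lo}+F_{\rm hi}$ at the frequency $|\omega|=\Omega:=2\ell^{9/10}$. By Plancherel's theorem,
$$\mathbb E\|F_{\rm hi}\|_2^2\le\frac1{2M\tau}+\Lambda^{-3\theta}+\Lambda^{-2}\le3\Lambda^{-3\theta}.$$
The three terms come from the diagonal, from the pairs with $s_{ij}<\ell^{-2/5}$, and from the other pairs, for which $\Omega s_{ij}\ge2\sqrt\ell$. With the stated probability, $\|F_{\rm hi}\|_2^2\le3\Lambda^{-5\theta/2}$. Assume this bound.

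For $I$ as in the statement, $\int_IF\ge\frac12e^{-\ell^{9/10}}$. Hence some $t_0\in I$ has $|F_{\rm lo}(t_0)|\ge\frac14e^{-\ell^{9/10}}$. The function $F_{\rm lo}$ is entire, with $|F_{\rm lo}(z)|\le\Omega e^{\Omega|\operatorname{Im}z|}$. So Lemma A.2 applies to $F_{\rm lo}(t_0+z)/F_{\rm lo}(t_0)$ with $\ln B=10\ell^{9/10}$.

Let $E=\{t\in I:|F_{\rm lo}(t)|\le2\Lambda^{-\theta}\}$. If $|E|\ge\frac12e^{-\ell^{1/20}}$, then Lemma A.2 gives $1\le e^{O(\ell^{19/20})}\Lambda^{-\theta}$, which is false. Also, $|F_{\rm hi}|>\Lambda^{-\theta}$ only on a set of measure at most $3\Lambda^{-\theta/2}$. Outside these two sets, $F=|F|\ge\Lambda^{-\theta}$. ∎

### D.2 Choosing a centre

In Sections D.2–D.4, fix $\epsilon\in(0,1/4)$ and $\kappa>0$, assume $\delta\sqrt\ell\le\kappa$, and put
$$\theta=\epsilon/100,\qquad D=(1-\epsilon)\delta\sqrt\ell.$$
We work under the following assumption, which Section D.5 removes.

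**Assumption D.4.** The subspace $C'$ has support $S$ with $|S|\ge n/(8\ell^2)$. It has weights as in Lemma B.2 with row sums at most $\ell^4$. The points of $S$ are covered by at most $\ell^4$ balls of radius $\delta\ell$.

For $k\in\{1,2,3,4\}$, let $\rho_k=\delta\ell^{k/4}$, and let $n_k$ be the largest number of points of $S$ in a ball of radius $\rho_k$. Take the smallest $k$ with
$$n_k\ge n\Lambda^{-(5-k)\epsilon/8}.$$
It exists because $n_4\ge n/(8\ell^6)$. Let $x_0$ be the centre of a ball attaining $n_k$, and let $B$ index the points of $S$ in that ball. Then
$$|B|\ge n\Lambda^{-\epsilon/2},\qquad\text{and}\qquad n_{k-1}\le\Lambda^{-\epsilon/8}|B|\ \text{ if }k\ge2.\tag{3}$$

Let $P$ be the orthogonal projection onto $x_0^\perp$, and note that $\|Px\|\le\operatorname{dist}(x,x_0)\le\sqrt2\|Px\|$ for unit $x$. In these three sections, $g,g',g^{(1)},g^{(2)}$ denote standard Gaussians on $x_0^\perp$. Let $\mathcal Q$ be the law of
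$$w=g-bx_0,\qquad b\text{ uniform on }[-D,D]\text{ and independent of }g.$$

We will move $w$ in the independent direction $v=x_0+\ell^{-2}g'$. Put $v_i=\langle v,x_i\rangle$. For fixed $b$ and $t$, we have the equality in law
$$g-bx_0-tv\ \overset{\rm law}{=}\ \sqrt{1+t^2\ell^{-4}}\,\Big(g-\frac{b+t}{\sqrt{1+t^2\ell^{-4}}}\,x_0\Big).\tag{4}$$

**Lemma D.5.** *For each $i$, $\Pr[|v_i|<\ell^{-3}]=O(1/\ell)$. Moreover, w.h.p. all $i\ne j$ satisfy*
$$|v_i|\le2,\qquad\Big\|\frac{Px_i}{v_i}-\frac{Px_j}{v_j}\Big\|\ge\frac{\delta_{ij}}{2\sqrt{|v_iv_j|}}.\tag{5}$$

*Proof.* If $\|Px_i\|\ge1/2$, then $v_i$ has density $O(\ell^2)$. Otherwise $|\mathbb Ev_i|\ge1/2$ and $\operatorname{Var}v_i\le\ell^{-4}$. This proves the first claim.

Since $\ln n=O(\ell)$, w.h.p. the projection of $g'$ onto each plane $\operatorname{span}(x_i,x_j)$ has norm at most $\ell$. Then $|v_i|\le2$. The vector $u=x_i/v_i-x_j/v_j$ is orthogonal to $v$, so $|\langle x_0,u\rangle|\le\|u\|/\ell$ and hence $\|Pu\|\ge\|u\|/2$. Finally, all real $\mu,\nu$ satisfy
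$$\|\mu x_i-\nu x_j\|^2\ge|\mu\nu|\,\delta_{ij}^2,\tag{6}$$
because $\delta_{ij}^2=2-2|\langle x_i,x_j\rangle|$. ∎

### D.3 Most hyperplanes near the centre pass close to many points

**Lemma D.6.** *W.h.p. over $w\sim\mathcal Q$, at least $d\Lambda^\theta$ indices $i\in S$ satisfy $|\langle w,x_i\rangle|\le\delta\Lambda^{-\theta}$.*

*Proof.* **Case $k=1$.** For $i\in B$, put $\bar x_i=Px_i/\langle x_0,x_i\rangle$ and $z_i=\langle g,\bar x_i\rangle$. Then $|\langle w,x_i\rangle|\le|z_i-b|$. Since $\rho_1=o(1)$, we have $\|\bar x_i\|\le2\rho_1$. By (6), $\|\bar x_i-\bar x_j\|\ge\delta$.

Set $\xi=\ell^{-1/10}$ and $h=\delta\ell^{3/10}$. Write $g=\sqrt{1-\xi^2}\,g^{(1)}+\xi g^{(2)}$ with independent summands, and put $\mu_i=\sqrt{1-\xi^2}\langle g^{(1)},\bar x_i\rangle$.

By (3), $B$ contains $M=\lceil d\Lambda^{\epsilon/4}\rceil$ disjoint groups of size $\lceil\Lambda^{1-\epsilon}\rceil$. By Lemma A.1, the expected maximum of the $\mu_i$ over a group is at least $(1-o(1))\delta\sqrt{(1-\epsilon)\ell}>D$.

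Fix $u\in[0,D]$ and add the members of a group one at a time. The expected maximum starts at $0$ and rises by at most $4\rho_1$ per step. So each group has a deterministic subset whose expected maximum lies in $[u,u+4\rho_1]$. That maximum has variance at most $4\rho_1^2$. Let $R$ consist of the maximizers of these subsets, one per group. For $u\in[-D,0)$, use minima instead.

The set $R$ depends only on $g^{(1)}$. The selected index $i$ of each group therefore satisfies $\mathbb E(z_i-u)^2=O(\rho_1^2)=o(h^2)$. By Markov's inequality, w.h.p. half of the $(z_i)_{i\in R}$ lie in $I=[u-h/2,u+h/2]$.

Condition on $g^{(1)}$. Then $s_{ij}\ge\xi\delta=h\ell^{-2/5}$, so the sum in Lemma D.3 is empty. For $\tau=\delta\Lambda^{-\theta}$, we have $M\tau/h\ge d\Lambda^{3\theta}$. Lemma D.3 shows that w.h.p. the required count is reached for all but an $o(1)$ fraction of $b\in I$. The errors are uniform in $u$, and $h=o(D)$. Averaging over $\lceil2D/h\rceil$ such intervals covering $[-D,D]$ finishes this case.

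**Case $k\ge2$.** By Lemma D.5 and Markov's inequality, w.h.p. (5) holds and half of the indices in $B$ have $\ell^{-3}\le|v_i|\le2$. Condition on such a $v$. By dyadic pigeonholing, there is $A\in[1/2,\ell^3]$ for which
$$R=\{i\in B:A\le1/|v_i|\le2A\}$$
has size $M\ge|B|/\ell$.

For $i\in R$, put $z_i=\langle g,x_i\rangle/v_i$. These variables are centred, with standard deviation at most $2A\rho_k$, and $s_{ij}\ge A\delta_{ij}/2$ by (5). Take $h=A\rho_k\ell^{1/10}$. W.h.p., the interval $I=[-h/2,h/2]$ contains half of the $z_i$.

If $s_{ij}<h\ell^{-2/5}$, then $\delta_{ij}\le\rho_{k-1}$. By (3), each $i$ has at most $\ell\Lambda^{-\epsilon/8}M$ such partners, and $h/s_{ij}\le\ell^2$ for each of them. So the normalized sum in Lemma D.3 is at most $\ell^3\Lambda^{-\epsilon/8}\le\Lambda^{-3\theta}$. Also $2D\le h\le\delta\ell^5$, and $\tau=\delta\Lambda^{-\theta}/2$ gives $M\tau/h\ge d\Lambda^{3\theta}$.

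Apply Lemma D.3. Its exceptional set has measure $o(D)$. Thus, for uniform $b\in[-D,D]$, w.h.p. at least $d\Lambda^\theta$ indices satisfy
$$|\langle g-bv,x_i\rangle|=|v_i|\,|z_i-b|\le\delta\Lambda^{-\theta}.$$
By (4) and $D\le\kappa$, the law of $(g-bv)/\sqrt{1+b^2\ell^{-4}}$ is within total variation distance $o(1)$ of $\mathcal Q$. The claim follows. ∎

### D.4 These hyperplanes have almost full gain

**Lemma D.7.** $\mathbb E_{w\sim\mathcal Q}G_{C'}(w)\ge(1-o(1))d$.

*Proof.* **Step 1: distant balls.** Call a ball of the cover in Assumption D.4 *distant* if its centre $x$ has $\operatorname{dist}(x,x_0)\ge\delta\ell^8$. For such a centre, $\Pr[|\langle w,x\rangle|\le\delta\ell^3]=O(\ell^{-5})$. W.h.p. this happens for none of the at most $\ell^4$ distant balls. Also w.h.p., $|\langle w,x_i\rangle|$ and $|\langle w,x\rangle|$ differ by at most $2\delta\ell^2$ whenever $x_i$ lies in the covering ball centred at $x$.

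Let $S_0$ index the points of $S$ that lie in no distant ball. We conclude that w.h.p.
$$|\langle w,x_i\rangle|\ge\delta\qquad\text{for all }i\in S\setminus S_0.\tag{7}$$
Every $i\in S_0$ has $\|Px_i\|\le\delta\ell^9$.

**Step 2: a stable scale.** Let $N(r)=\#\{i\in S_0:|\langle w,x_i\rangle|\le r\}$. Put $r_j=\delta\Lambda^{-\theta}\ell^{20j}$ for $0\le j\le\lceil\sqrt\ell\rceil$. All these radii are at most $\delta\Lambda^{-\theta/2}$.

The sequence $\ln(1+N(r_j))$ is nondecreasing and lies in $[0,\ln(n+1)]$. So for some deterministic $j$, its increment from $j$ to $j+1$ has mean $O(\sqrt\ell)$. By Markov's inequality, Lemma D.6 and (7), w.h.p.
$$N(r_j)\ge d\Lambda^\theta,\qquad N(r_j)\ge e^{-\ell^{3/4}}N(r_{j+1}).\tag{8}$$

**Step 3: exposing most of the randomness.** Set $h=2\ell^3r_j$, $\xi=h/\delta$ and $I=[-h/2,h/2]$. Write $w=w'+\xi g^{(2)}$, where $w'=\sqrt{1-\xi^2}\,g^{(1)}-bx_0$ is independent of $g^{(2)}$. Define
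$$z_i=\langle w,x_i\rangle/v_i,\qquad R=\{i\in S_0:|\langle w',x_i\rangle|\le2h\ell^{10}\},\qquad M=|R|.$$
W.h.p., $|\xi\langle g^{(2)},x_i\rangle|\le h\ell^{10}$ for all $i\in S_0$. Together with (5) and (7), this gives
$$\{i\in S:|z_i|\le h\}\subseteq R,\qquad N(r_j)\le M\le N(r_{j+1}).\tag{9}$$

Since $v$ is independent of $w$, w.h.p. half of the indices counted by $N(r_j)$ have $|v_i|\ge\ell^{-3}$, and hence $z_i\in I$. By (8) and (9), w.h.p. $M\ge d\Lambda^\theta$ and $I$ contains at least $Me^{-\ell^{9/10}}$ of the $(z_i)_{i\in R}$.

**Step 4: the wedges.** Put
$$\theta'=\theta/7,\qquad L=\lceil\ell\rceil,\qquad\tau=\frac{hd\Lambda^{3\theta'}}{\max\{M,d\Lambda^\theta\}}\le h\Lambda^{-4\theta'}.$$
Draw $t$ uniformly from $I$, independently of everything else. Let $t_l=t+2l\tau$ for $0\le l\le L$, and define $T_l$ and $T$ as in Lemma B.3.

Condition on values of $(w',v)$ that satisfy (5) and $M\ge d\Lambda^\theta$. This fixes $R$ and $\tau$. The $(z_i)_{i\in R}$ are then jointly Gaussian, with $s_{ii'}\ge\xi\delta/4=h/4$ for $i\neq i'$. So Lemma D.3 applies with $\theta'$, and $M\tau/h=d\Lambda^{3\theta'}$.

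When its conclusion and that of Step 3 hold, each midpoint $t_l-\tau$ is exceptional or outside $I$ with probability at most $e^{-\ell^{1/20}}+2L\tau/h=o(1/L)$. Thus w.h.p. $|T_l|\ge d$ for all $l$.

Under the same conditioning on $(w',v)$, distinct $i,i'\in R$ satisfy
$$\Pr[i,i'\in T]\le\frac{2L\tau}h\Pr\big[|z_i-z_{i'}|\le2L\tau\big]=O(L^2\tau^2/h^2).$$
The row sums of the weights are at most $\ell^4$, so
$$\mathbb E\operatorname{null}(T\cap R)=O(M\ell^6\tau^2/h^2)=O(d\ell^6\Lambda^{6\theta'-\theta})=o(d).$$
By (9), w.h.p. $T\subseteq R$. Hence w.h.p. $\operatorname{null}(T)\le d$, and Lemma B.3 gives
$$\sum_{l=0}^L\mathbb E\,G_{C'}(w-t_lv)\ge(1-o(1))(L-1)d.\tag{10}$$

**Step 5: back to one hyperplane.** Given everything except $t$, the law of $t_l$ is within total variation distance $2L\tau/h=o(1)$ of the law of $t$. By (4) and $h=o(D)$, a positive multiple of $w-tv$ has law within distance $o(1)$ of $\mathcal Q$. Each term of (10) is therefore at most $\mathbb E_{\mathcal Q}G_{C'}+o(d)$, uniformly in $l$. Dividing by $L+1$ proves the lemma. ∎

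### D.5 Proof of Proposition D.2

We may assume $\epsilon<1/4$. Choose $\kappa$ with $\Pr[|Z|\le\kappa]\ge1-\epsilon$, and replace $\delta$ by $\min\{\delta,\kappa/\sqrt\ell\}$. The data stay $\delta$-separated, and the new $p$ is at least $1-\epsilon$ times the old one.

Apply Lemma B.2 to $C$, obtaining $C'$ and $S$. Start with $S_1=S$. While some ball of radius $\delta\ell$ contains more than $n/\ell^4$ points of $S_1$, remove those points from $S_1$. This uses at most $\ell^4$ balls.

Suppose first that the final set has $|S_1|\ge n/(4\ell^2)$. For each $i\in S_1$,
$$\sum_{j\in S_1\setminus\{i\}}\frac1{\delta_{ij}}\le\frac n{\delta\ell^4}+\frac{|S_1|}{\delta\ell}\le\frac{2|S_1|}{\delta\ell}.$$
Lemma B.4 with $\tau=d\delta\ell/(8|S_1|)\le\delta\ell^3/\Lambda$ gives
$$2\,\mathbb EG_C\ge\frac{d\delta\ell}{16}-\frac{d\delta\ell}{32}-O\Big(\frac{d\delta\ell^9}\Lambda\Big).$$
Since $p\le\delta\sqrt\ell$, we get $\mathbb EG_C\ge dp$.

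Otherwise, the vectors of $C'$ that vanish on $S_1$ form a subspace of dimension at least $n/(4\ell^2)$. Apply Lemma B.2 to this subspace, and again call the result $C',S$. Now $|S|\ge n/(8\ell^2)$, the removed balls cover $S$, and the row sums are at most $32H_n\ell^2\le\ell^4$. So Assumption D.4 holds.

A standard Gaussian vector has the form $g-Zx_0$, and the density of $Z$ is less than $1/2$. By Lemma D.7,
$$\mathbb E_{\mathcal N(0,I)}G_C\ge d\Pr[|Z|\le D]-D\,\mathbb E_{\mathcal Q}[d-G_{C'}]\ge(1-\epsilon)dp-o(dD).$$
Here $\Pr[|Z|\le D]\ge(1-\epsilon)p$ by concavity of $\operatorname{erf}$ on $[0,\infty)$. Also $D=O(p)$, because $\delta\sqrt\ell\le\kappa$.

In terms of the original $p$, both cases give at least $(1-3\epsilon)dp$. Rescaling $\epsilon$ completes the proof. ∎

### D.6 Proof of Theorem D.1

Assume $\epsilon<1/4$. While $\dim C_j\ge n/\ell^2$, the next gain $G\in[0,d]$ has conditional mean at least $(1-\epsilon)dp$. By convexity,
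$$\mathbb E\big[e^{-\epsilon G/d}\mid g_1,\dots,g_j\big]\le\exp\big(-(1-e^{-\epsilon})(1-\epsilon)p\big).$$
The gains sum to at most $n$. For $N=\lceil(1+4\epsilon)\Lambda/p\rceil$, Markov's inequality therefore gives
$$\Pr[\dim C_N\ge n/\ell^2]\le\exp\big(\epsilon\Lambda-N(1-e^{-\epsilon})(1-\epsilon)p\big)\le e^{-\epsilon^2\Lambda}.$$

From any state of dimension below $n/\ell^2$, Theorem B.5 bounds the expected number of further pairs by
$$O\Big(\frac\Lambda{\delta\ell^2}\Big)=O\Big(\frac\Lambda{p\,\ell^{3/2}}\Big).$$
A block of twice this length reaches dimension zero with conditional probability at least $1/2$. The next $\lfloor\epsilon\Lambda/p\rfloor$ pairs contain $\Omega(\ell^{3/2})$ such blocks, and all of them fail with probability $n^{-\omega(1)}$.

In total we used at most $(1+6\epsilon)\Lambda/p$ pairs, that is, width at most $(1+6\epsilon)m^*$. Rescale $\epsilon$. ∎

## E Random labels

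**Theorem E.1.** *Fix $\epsilon\in(0,1)$. Use coupled initialization, and let $y$ be independent of it and uniform on $\{-1,1\}^n$.*

1. *If $m\ge(1+\epsilon)m^*/2$, then for every $X\in\mathcal X(n,d,\delta)$, w.h.p. $y$ is separable.*
2. *If $d/\ln n\to\infty$ and $m\le(1-\epsilon)m^*/2$, then on the set of Theorem C.1, w.h.p. $y$ is not separable.*

*Proof.* Let $U$ be a uniformly random set of rows of $J$. A set without broken circuits is independent. Conversely, if $U\cup\{i\}$ is independent for every $i$, then $U$ contains no broken circuit. For each fixed $J$, Lemma A.4 thus gives
$$\Pr_U[U\cup\{i\}\text{ is independent for all }i]\le\Pr_y[y\text{ is separable}]\le\Pr_U[|U|\le\operatorname{rank}J].$$
W.h.p., $|U|=(1/2+o(1))n$.

For part 1, condition on such a $U$. Each $U\cup\{i\}$ is a $\delta$-separated set in general position whose threshold (1) is $(1+o(1))m^*/2$. By Theorem D.1, with $c_0/2$ in place of $c_0$, its rows are dependent with probability $n^{-\omega(1)}$. A union bound over $i$ proves the claim.

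For part 2, Theorem C.1 gives $\operatorname{rank}J\le(1-\epsilon+o(1))n/2$ w.h.p., so the right-hand probability tends to zero. ∎
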